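# Singularities and Relaxation in Policy Iteration for Controlled Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy iteration is a basic method for the entropy-regularized control problems of continuous-time reinforcement learning. When the action enters the diffusion coefficient, the improved policy depends on the Hessian of the current value function. Convergence of these Hessians, and hence of the policies, is known in dimension one and under smallness conditions. In this work, we show that it fails in every dimension $d\ge2$. We construct a smooth, uniformly elliptic problem on which the policies at the origin approach a cycle of length two, the Hölder norms of the Hessians grow exponentially, and the values converge no faster than geometrically. We then prove that finitely many under-relaxed steps prevent this behavior. The relaxed iteration converges in $C^{2,\alpha}$ at a doubly exponential rate, in every dimension, from every initialization and for every discount rate.

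## I. Introduction

In continuous-time reinforcement learning, an agent steers a diffusion with randomized actions and receives an entropy bonus for exploring [1]. The optimal value solves a Hamilton–Jacobi–Bellman (HJB) equation in which a log-integral-exp replaces the maximum over actions. Policy iteration (PI) solves this equation by alternately forming a Gibbs policy and evaluating it.

When only the drift is controlled, PI is well understood. The values converge locally uniformly with two derivatives, the policies converge, and for large discount rates the convergence is doubly exponential [2], [3]. In many applications, such as portfolio selection, the action also changes the diffusion. Each evaluation step then recovers exactly the two derivatives that the improvement step uses, so the iteration has no evident smoothing effect. Ma, Wang and Zhang [3] proved $C^2$ convergence for a scalar state and left higher dimensions open. Tran, Wang and Zhang [4] proved it in all dimensions under a smallness condition and asked what happens without that condition.

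We settle the question of $C^2$ and policy convergence in the negative. The mechanism is self-similar. Near the point where a mixed second derivative of the value is largest, the improvement step selects a wrong diffusion. Evaluating this policy produces a smaller mirror image of the previous error, with a Hessian of the same size, and the process repeats forever.

We also show that averaging the old and new values during finitely many initial steps restores all the conclusions known for drift control.

## II. Related Work and Our Contributions

PI was identified with Newton's method in [5]. For drift control with entropy regularization, convergence was proved in [2], and rates were obtained in [3], [4]. For diffusion control, [3] treats dimension one, with a doubly exponential rate in a special case. In [4], a uniform $C^{2,\alpha}$ bound on the iterates is proved when the discount rate is large and the effect of the action on the diffusion is small relative to the data and the initialization.

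More recently, [7] proved Sobolev convergence of the unregularized iteration for a class of finite-horizon problems. The preprints [8], [9] study PI with controlled diffusion on a finite horizon and with unbounded coefficients, respectively. Local quadratic convergence for fully nonlinear equations is proved in [10]. A proximal method is analyzed in [11] under smallness and large-discount conditions.

Several of our techniques have precedents. Fitting an elliptic equation to a prescribed Hessian field was used by Nadirashvili and Vlăduţ [12]. Reaching a self-similar profile by tuning finitely many unstable directions is standard in blow-up analysis [13]. Our step-size rule is that of the damped Newton method [14], and damped Newton iterations were applied to the Monge–Ampère equation in [15]. The quadratic estimate in Lemma 8 is a function-space form of the finite-state estimate for the log-sum-exp Bellman equation in [6].

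Our contributions are as follows.

- For every $d\ge2$, every temperature and every discount rate, we give a smooth problem on which the policies of PI do not converge pointwise. Thus neither the $C^2$ convergence of [3] nor the uniform estimate of [4] holds in general (Theorem 1).
- In this example the value error is bounded below by a geometric sequence. Standard PI therefore has no superlinear rate in general, even asymptotically.
- We prove that relaxed PI converges globally and doubly exponentially, in both values and policies, with no restriction on the dimension, the discount rate or the size of the control (Theorem 3).

## III. Background and Preliminaries

Let $\mathbb S^d$ be the space of symmetric matrices, with inner product $X:X'=\operatorname{tr}(XX')$ and norm $|X|$. We write $\|\cdot\|_\alpha$ and $\|\cdot\|_{2,\alpha}$ for the norms of the bounded Hölder spaces $C^\alpha$ and $C^{2,\alpha}$ on $\mathbb R^d$.

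The action set $U$ is a bounded open subset of a Euclidean space. The temperature is $\lambda>0$ and the discount rate is $\rho>0$. The diffusion matrix $a$, drift $b$ and reward $r$ are measurable. As in [4], we assume that for all $u\in U$,

$$a(\cdot,u)\succeq I/C_0,\qquad \|a(\cdot,u)\|_\alpha,\ \|b(\cdot,u)\|_\alpha,\ \|r(\cdot,u)\|_\alpha\le C_0. \tag{1}$$

Put $L^uv=a(x,u):D^2v+b(x,u)\cdot Dv$. A policy assigns to each state a density $\pi(x,\cdot)$ on $U$. Under $\pi$, the state has generator $\int L^u\pi\,du$ and earns reward at rate $\int(r-\lambda\log\pi)\pi\,du$. The value of $\pi$ is the expected total discounted reward. Define

$$F(x,p,X)=\lambda\log\int_U e^{(r(x,u)+b(x,u)\cdot p+a(x,u):X)/\lambda}\,du,\qquad \mathcal R(v)=F(\cdot,Dv,D^2v)-\rho v .$$

Let $\Gamma[v](x,\cdot)$ be the density proportional to $e^{(r+L^uv)/\lambda}$. By the usual verification argument, a solution $v^*\in C^{2,\alpha}$ of the HJB equation $\mathcal R(v)=0$ is the optimal value, and $\pi^*=\Gamma[v^*]$ is optimal.

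Let $\mathcal Pv$ be the value of the policy $\Gamma[v]$. Standard PI is

$$\pi^{n+1}=\Gamma[v^n],\qquad v^{n+1}=\mathcal Pv^n .$$

At $(x,Dv,D^2v)$, the derivatives $F_X$ and $F_p$ are the means of $a$ and $b$ under $\Gamma[v]$. Hence $h=\mathcal Pv-v$ is the unique bounded classical solution of the Newton equation

$$\rho h-F_X:D^2h-F_p\cdot Dh=\mathcal R(v). \tag{2}$$

We use two standard facts.

**Schauder theory** [18]. If $L$ is uniformly elliptic with $C^\alpha$ coefficients and no zeroth-order term, then $\rho-L:C^{2,\alpha}\to C^\alpha$ is invertible. The norm of the inverse is bounded in terms of $d,\alpha,\rho$, the ellipticity and the $C^\alpha$ norms of the coefficients.

**Composition in $H^4$** [19, Ch. 13]. The Sobolev space $H^4=H^4(\mathbb R^2)$ is an algebra of bounded continuous functions, and multiplication $W^{4,\infty}\times H^4\to H^4$ is bounded. If $\Psi\in C^6$ and $\Psi(0)=0$, then $X\mapsto\Psi(X)$ is a $C^1$ map on $H^4$. On bounded sets, this map, its derivative and the Lipschitz constant of its derivative are bounded by $C\|\Psi\|_{C^6}$. This norm need only be taken on a neighborhood of the values attained.

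## IV. Proposed Algorithm

The relaxed method keeps the improvement and evaluation steps of PI. It moves only part of the way to the new value when a full step would not reduce the residual enough.

> **Algorithm 1: Relaxed Policy Iteration**
>
> **Input:** the control problem, a Hölder exponent $\alpha$, and $v^0\in C^{2,\alpha}$.
>
> For $n=0,1,2,\dots$:
> 1. Set $\pi^{n+1}=\Gamma[v^n]$ and compute its value $\mathcal Pv^n$.
> 2. Let $w_n$ be the largest $w\in\{1,\frac12,\frac14,\dots\}$ such that
> $$\|\mathcal R((1-w)v^n+w\mathcal Pv^n)\|_\alpha\le(1-w/2)\|\mathcal R(v^n)\|_\alpha .$$
> 3. Set $v^{n+1}=(1-w_n)v^n+w_n\mathcal Pv^n$.

**Remark 1.** Each iteration uses one policy evaluation, since Step 2 solves no equation. Forcing $w_n=1$ gives standard PI.

**Remark 2.** We take $\alpha$ below the exponent $\bar\alpha$ of Theorem 2. This does not restrict the problem, since (1) persists, up to the constant, when $\alpha$ is decreased.

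## V. Convergence Analysis of Standard Policy Iteration

We first build an exactly self-similar Newton sequence for an auxiliary undiscounted equation (Lemmas 1–3). We then transfer it to an entropy-regularized equation (Lemmas 4–6) and add the discount (Lemma 7).

Until Theorem 1, we take $d=2$ and $b=0$, with $a$ and $r$ independent of $x$. Write $F(X)=\operatorname{tr}X+G(X)$ and

$$N_G(X,X')=G(X)+DG(X):(X'-X).$$

By (2), standard PI reads

$$(\Delta-\rho)v^{n+1}+N_G(D^2v^n,D^2v^{n+1})=0. \tag{3}$$

Let $J=\operatorname{diag}(1,-1)$. The map $X\mapsto X^J=JXJ$ changes the sign of $X_{12}$. We call $G$ *symmetric* if $G(X^J)=G(X)$. In that case $N_G(X^J,X'^J)=N_G(X,X')$.

Let $R_\varrho$ be the Fourier multiplier with symbol $\xi\xi^\top/(|\xi|^2+\varrho)$, and let $R=R_0$. Thus $R_\varrho=D^2(\Delta-\varrho)^{-1}$ and $\|Rh\|_{L^2}=\|h\|_{L^2}$. For a scale $q\in(0,\frac12)$ and a matrix field $M$, define

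$$(ZM)(y)=M(qJy)^J,\qquad \Phi_G(f,f')=f'+N_G(ZRf,Rf').$$

For symmetric $G$, the identity $\Phi_G(f,f)=0$ says that an undiscounted Newton step reproduces the Hessian field $Rf$, reflected and shrunk in space by the factor $q$.

**Lemma 1.** *For every $K\ge10$ there are $f\in C^9_c(\mathbb R^2)$ and $\sigma,\beta,c>0$ such that $f$ and $M=Rf$ have the following properties.*

*(a) $0<f<4$ in the unit disc $B_1$, $f=0$ outside it, and $f=(1-|x|^2)_+^{10}$ near $\partial B_1$.*

*(b) $M$ is $C^9$, bounded and Lipschitz, and tends to zero at infinity. Moreover,*
$$-2\le M_{12}(x)\le K-c\min(|x|^2,1).$$

*(c) Near the origin,*
$$M_{12}=K-\sigma|x|^2,\quad M_{11}=1+\beta x_1-2\sigma x_1x_2,\quad M_{22}=1-\beta x_2-2\sigma x_1x_2 .$$

*Proof.* We take $f=\Delta W$ and $M=D^2W$, where $W=W_0+W_1+\beta W_2$.

Let $f_0$ be radial, smooth in $B_1$ with values in $(0,2]$, equal to $2$ on $B_{1/2}$, equal to $(1-|x|^2)_+^{10}$ near $\partial B_1$, and zero outside $B_1$. Let $W_0$ be its Newtonian potential. The eigenvalues of $D^2W_0$ are $W_0'/|x|\in[0,1]$ and $f_0-W_0'/|x|$. Hence $|\partial_{12}W_0|\le1$, and $D^2W_0=I$ on $B_{1/2}$. The same formulas give the regularity and decay in (b).

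Choose a smooth $\psi:\mathbb R\to[0,\frac14]$ with $|\psi'|\le1$ and $\int\psi=K$. We require it to be nondecreasing on $(-\infty,-2]$, zero on $[-1,\infty)$, and equal to $\frac23\sigma e^{2t}$ near $-\infty$ for some $\sigma>0$. A plateau of suitable length gives the required integral. Put

$$\varphi(t)=\int_t^\infty\psi,\qquad W_1=x_1x_2\,\varphi(\log|x|).$$

Near the origin $W_1=x_1x_2(K-\sigma|x|^2/3)$, so $W_1\in C_c^\infty(B_{1/2})$. With $\mu=x_1^2x_2^2/|x|^4\in[0,\frac14]$, differentiation gives

$$\Delta W_1=-\frac{x_1x_2}{|x|^2}(\psi'+4\psi),\qquad \partial_{12}W_1=\varphi-(1-2\mu)\psi-\mu\psi' .$$

Thus $|\Delta W_1|\le1$ and $\partial_{12}W_1\ge-\frac12$. For $0<|x|\le e^{-2}$ we have $\partial_{12}W_1\le\varphi<K$. For $|x|\ge e^{-2}$ we have $\partial_{12}W_1\le\frac12$.

Finally, let $W_2\in C_c^\infty(B_{1/2})$ equal $(x_1^3-x_2^3)/6$ near the origin. Since $\partial_{12}W_2$ vanishes there, all assertions hold for small $\beta>0$. ∎

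Fix $\varepsilon\in(0,\frac12]$ and $K\ge 10$ with $4/(K-2)<\varepsilon/2$. Take $f$ and $M$ from Lemma 1. Let $\mathcal K$ be the compact set consisting of $0$ and all matrices $M(x)$ and $M(x)^J$.

**Lemma 2.** *For every sufficiently small $q$ there is a symmetric convex $G\in C^8(\mathbb S^2)$, vanishing near $0$, with the following properties.*

*(a) $\Phi_G(f,f)=0$.*

*(b) $|DG|<\varepsilon/2$ on $\mathcal K$, and $DG(M(0))_{12}>0$.*

*(c) The fields $DG(ZM)$ and $D^2G(ZM)$ vanish outside $B_1$, and $|D^2G(ZM)|\le Cq^{-2}$ with $C$ independent of $q$.*

*(d) For each $g\in C_c^\infty(B_1)$ there is a symmetric $E\in C_c^8(\mathbb S^2)$, supported in $\{D^2G\succ0,\ |DG|<\varepsilon/2\}$, such that $N_E(ZM,M)=g$.*

*Proof.* Constants in this proof do not depend on $q$.

*Step 1: coordinates.* On $\overline B_1$ put $\eta=(f/(K+M_{12}))^{1/10}$. By Lemma 1(a), $\eta$ extends to a $C^9$ function that is negative outside $\overline B_1$ and equals $-1$ outside $B_2$. Then

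$$f=\eta_+^{10}(K+M_{12})\quad\text{on }\mathbb R^2. \tag{4}$$

Let $\omega_0$ be smooth, convex and Lipschitz on $\mathbb R^2$, with $\omega_0(z)\le|z|^2$ and equality on $B_3$. Fix $\kappa>0$ so small that $\omega=\omega_0+\kappa\eta$ is convex and $D^2\omega\succ0$ on $\overline B_3$.

On $\mathbb S^2$ we use the affine coordinates

$$\tau=\frac{X_{12}-K}{\sigma q^2},\qquad z=\frac{(X_{11}-1,\ X_{22}-1)}{\beta q}.$$

Put $P(y)=M(qJy)$. For $y$ in any fixed ball and small $q$, Lemma 1(c) shows that $P(y)$ has coordinates

$$\tau=-|y|^2,\qquad z=y+(2\sigma q/\beta)\,y_1y_2\,(1,1). \tag{5}$$

The map $y\mapsto z$ on $B_4$ has a smooth inverse $Y$, with $Y(z)=z+O(q)$ in $C^3$. Its domain contains $\overline B_3$. The function $s=\tau+|Y(z)|^2$ vanishes at $P(y)$ for $y\in B_4$.

*Step 2: definition of $G$.* Let $H(y)=M(y)^J-P(y)$. On $B_4$ define

$$e_1=-\sigma q^2\,Ds(P):H,\qquad e_2=\sigma q^2\kappa\,D(\eta\circ Y)(P):H,$$

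where derivatives are taken with respect to $X$. After multiplication by $\sigma q^2$, the increment of $\tau$ along $H$ is $-K-M_{12}(y)+\sigma q^2|y|^2$, and that of $z$ is $O(q)$. Hence $e_1=K+M_{12}+O(q)$ and $e_2=O(q)$ in $C^2(B_4)$. Define $\nu\in C^8(B_4)$ by

$$(1+\nu)e_1=K+M_{12}+e_2+\sigma q^2\kappa\eta/11 . \tag{6}$$

Then $\nu=O(q)$ in $C^2$.

Let $\Omega=\{|\tau|\le9,\ |z|\le3\}$. Fix a smooth cutoff $\chi(\tau,z)$, supported in the interior of $\Omega$ and equal to $1$ on $\Omega'=\{|\tau|<5,\ |z|<5/2\}$. Set

$$\Theta_0=\tau+\omega(z),\qquad \Theta_1=(1+\nu(Y))s+\kappa\eta(Y),\qquad \Theta=\Theta_0+\chi(\Theta_1-\Theta_0).$$

In the coordinates $(\tau,z)$ we have $\Theta-\Theta_0=O(q)$ in $C^2$. Finally, put

$$G_1=\frac{\sigma q^2}{11\kappa^{10}}\,\Theta_+^{11},\qquad G(X)=G_1(X)+G_1(X^J).$$

*Step 3: convexity.* Where $\Theta>0$, the Hessian of $G_1$ in $(\tau,z)$ is a positive multiple of

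$$D^2\Theta+\frac{10}{\Theta}\,D\Theta\otimes D\Theta .$$

On $\Omega\cap\{\Theta>0\}$ we have $10/\Theta\ge c_1$ for a constant $c_1>0$. The matrix $D^2\Theta_0+c_1D\Theta_0\otimes D\Theta_0$ is positive definite on $\Omega$, because $D^2\omega\succ0$ and $\partial_\tau\Theta_0=1$. By compactness, the same holds for $\Theta$ when $q$ is small. Outside $\Omega$, the function $\Theta$ equals the convex function $\Theta_0$. Hence $G_1$ is convex, and $D^2G_1\succ0$ on $\Omega\cap\{\Theta>0\}$.

*Step 4: where $G_1$ vanishes.* For $|y|\le2$ we have $\Theta(P(y))=\kappa\eta(y)$. We claim that $\Theta(P(y))<0$ for $|y|\ge2$.

Since $\omega$ is Lipschitz, $\Theta\le\tau+C(1+|z|)$ everywhere. With $\ell=\min(|y|,1/q)$, Lemma 1(b) therefore gives

$$\Theta(P(y))\le-c\ell^2/\sigma+C(1+\ell).$$

This is negative when $|y|\ge\ell_0$ and $q\le1/\ell_0$, for a constant $\ell_0$. For $2\le|y|\le\ell_0$, equation (5) gives

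$$\Theta(P(y))\le-|y|^2+\omega(y)+O(q)\le-\kappa+O(q)<0,$$

which proves the claim.

At $0$ and at every $M(x)^J$, we have $\tau\le(2-K)/(\sigma q^2)$ and $|z|\le C/q$. So $\Theta\le-1$ at these points for small $q$. Thus $G$ vanishes near $0$, and $G=G_1$ near every $M(x)$.

*Step 5: verification.* By symmetry, $N_G(ZM,M)=N_G(P,M^J)$. For $|y|\ge1$, both this quantity and $f$ vanish. For $|y|<1$, at the point $P(y)$ we have

$$s=0,\qquad \Theta=\kappa\eta(y),\qquad D\Theta=(1+\nu)Ds+\kappa D(\eta\circ Y).$$

Using (6) and then (4),

$$N_G(P,M^J)=\eta^{10}\big(\sigma q^2\kappa\eta/11-(1+\nu)e_1+e_2\big)=-f .$$

This proves (a).

At the same points, the derivative of $G$ in the coordinate $X_{12}$ is $(1+\nu)f/(K+M_{12})$. It is positive and at most $4/(K-2)+O(q)$. The derivatives in $X_{11}$ and $X_{22}$ are $O(q)$. Together with Step 4 and symmetry, this proves (b).

Part (c) follows from Step 4 and the chain rule, since $\Theta$ is bounded in $C^2(\Omega)$ in the coordinates $(\tau,z)$.

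For (d), consider the open set $\mathcal O=\Omega'\cap\{\Theta>0,\ |DG|<\varepsilon/2\}$. It contains $P(B_1)$, and it contains no other point of $\mathcal K$. Take $\zeta\in C_c^\infty(\mathcal O)$ equal to $1$ on $P(\operatorname{supp}g)$, and put

$$\widehat E=-\sigma q^2\,\zeta\,s\,g(Y)/e_1(Y).$$

Since $s(P)=0$, the definition of $e_1$ gives $N_{\widehat E}(P,M^J)=g$. The function $E(X)=\widehat E(X)+\widehat E(X^J)$ has the required properties. ∎

Write the derivative of $\Phi_G:H^4\times H^4\to H^4$ at $(f,f)$ as $(h,h')\mapsto Ah'-Bh$. Explicitly,

$$Ah=h+DG(ZM):Rh,\qquad Bh=D^2G(ZM)[ZM-M,\ ZRh].$$

**Lemma 3.** *For sufficiently small $q$ the following hold.*

*(a) $A$ is invertible on $H^4$. In an equivalent norm, $T=A^{-1}B$ is the sum of a compact operator and an operator of norm at most $\frac14$.*

*(b) There are $E_1,\dots,E_k$ as in Lemma 2(d) such that, with $G_t=G+\sum_it_iE_i$, the map $(f',t)\mapsto\Phi_{G_t}(f',f')$ has a surjective derivative at $(f,0)$.*

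*Proof.* (a) Since $|DG(ZM)|\le\frac12$, we have $\|(A-I)h\|_{L^2}\le\frac12\|h\|_{L^2}$. The Leibniz rule and interpolation give

$$\|D^4(A-I)h\|_{L^2}\le\tfrac23\|D^4h\|_{L^2}+C_q\|h\|_{L^2}.$$

In the norm $\|h\|=\|D^4h\|_{L^2}+6C_q\|h\|_{L^2}$, it follows that $\|A-I\|\le\frac23$. Hence $\|A^{-1}\|\le3$.

In dimension two, $\|D^4ZRh\|_{L^2}=q^3\|D^4h\|_{L^2}$. By Lemma 2(c),

$$\|Bh\|\le Cq\,\|D^4h\|_{L^2}+C_q'\|h\|_{H^3},$$

with $C$ independent of $q$. Fix $q$ so that $Cq\le\frac1{24}$.

Let $\Pi$ be the projection onto frequencies $|\xi|\le\Lambda$. For large $\Lambda$, the last estimate gives $\|B(I-\Pi)\|\le\frac1{12}$. The operator $B\Pi$ maps bounded sets to bounded sets of $C^5$ functions supported in $\overline B_1$, so it is compact on $H^4$. This proves (a).

(b) By (a), $A-B=A(I-T)$ is Fredholm, so its range is closed and has finite codimension. Every element of $H^4$ can be written as $Ah=(A-B)h+Bh$. The function $Bh$ is supported in $\overline B_1$, so it lies in the $H^4$ closure of $C_c^\infty(B_1)$. Hence finitely many $g_i\in C_c^\infty(B_1)$ span a complement of the range of $A-B$. Choose $E_i$ with $N_{E_i}(ZM,M)=g_i$. The derivative in question is $(h,t)\mapsto(A-B)h+\sum_it_ig_i$, which is onto. ∎

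From now on $q$ is fixed. We will twice use the following form of Graves' theorem [16].

**Lemma 4.** *Let $\Psi$ be a $C^1$ map between Banach spaces near $x_0$. Suppose that $\Psi(x_0)=0$ and that $D\Psi(x_0)$ has a bounded right inverse $Q$. If $\Psi_j-\Psi\to0$ uniformly and in Lipschitz seminorm on a ball about $x_0$, then for large $j$ the map $\Psi_j$ has a zero $x_j$, and $x_j\to x_0$.*

*Proof.* The map $y\mapsto y-\Psi(x_0+Qy)$ has zero derivative at $0$, so it is $\frac14$-Lipschitz on a small closed ball. For large $j$, the map $y\mapsto y-\Psi_j(x_0+Qy)$ is then a $\frac12$-contraction of that ball into itself. Its fixed point $y_j$ has norm at most $2\|\Psi_j(x_0)\|$. Take $x_j=x_0+Qy_j$. ∎

Call $\widetilde G$ *realizable* if it is symmetric, $\widetilde G(0)=0$, $D\widetilde G(0)=0$, and

$$\operatorname{tr}X+\widetilde G(X)=\lambda\log\int_Ue^{(r(u)+a(u):X)/\lambda}\,du \tag{7}$$

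for some $\lambda>0$, some ball $U\subset\mathbb R^3$, and some smooth $a,r$ on $\overline U$ with $|a-I|\le\varepsilon$.

**Lemma 5.** *There are $t_0>0$, a compact neighborhood $\mathcal K'$ of $\mathcal K$, and realizable functions $G_t^j$ such that $G_t^j(X)\to G_t(X)$ in $C^7$, jointly in $(t,X)\in\{|t|\le t_0\}\times\mathcal K'$.*

*Proof.* Choose $\mathcal K'$ inside the open set $\mathcal N=\{|DG|<\varepsilon/2\}$. The function

$$G^\flat(X)=\inf_{X'}\big\{G(X')+\tfrac\varepsilon2|X-X'|\big\}$$

is symmetric, convex and $\frac\varepsilon2$-Lipschitz, and it equals $G$ on $\mathcal N$. Each $E_i$ has compact support in $\mathcal N\cap\{D^2G\succ0\}$. So for small $t_0$ and $|t|\le t_0$, the function $G^\flat+\sum t_iE_i$ is convex and $\frac{3\varepsilon}4$-Lipschitz.

Convolve it with a radial mollifier of width $\delta$ and add $\delta\sqrt{1+|X|^2}$. The result $S=S_{t,\delta}$ is smooth and symmetric, and its Hessian is positive definite. As $\delta\to0$, it tends to $G_t$ in $C^8$, jointly in $t$ and $X\in\mathcal K'$.

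Let $U\subset\mathbb S^2\cong\mathbb R^3$ be an open ball centered at $0$ and containing $\mathcal K'$. Set

$$a(u)=I+DS(u),\qquad r(u)=S(u)-DS(u):u .$$

By Taylor's formula, the right side of (7) is

$$F(X)=\operatorname{tr}X+S(X)+\lambda\log\int_Ue^{-Q(t,X,u)[u-X,\,u-X]/\lambda}\,du,$$

where $Q=\int_0^1(1-\theta)D^2S(u+\theta(X-u))\,d\theta$. For fixed $\delta$, the form $Q$ is smooth and uniformly positive definite.

Split the integral with a smooth cutoff in $u-X$, supported in a ball of radius less than $\operatorname{dist}(\mathcal K',\partial U)$ and equal to $1$ near $0$. The outer part and its $(t,X)$-derivatives are exponentially small in $1/\lambda$. In the inner part, substitute $u=X+\sqrt\lambda\,u'$. By Gaussian domination, this part is $\lambda^{3/2}$ times a function that is bounded away from zero and has bounded $(t,X)$-derivatives of each order. Hence $F-\operatorname{tr}-S\to0$ in $C^8$ as $\lambda\to0$.

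Finally, replace $r$ by $r-F(0)$ and $a$ by $a+I-DF(0)$. This subtracts from $F-\operatorname{tr}$ its affine part at $0$ and preserves symmetry. The correction tends to zero in $C^7$, because $G_t$ vanishes near $0$. Take $\delta_j\to0$ and then $\lambda_j\to0$ fast enough. For large $j$ we also have $|a-I|\le\varepsilon$. ∎

**Lemma 6.** *There are a realizable $\widetilde G$ and $\tilde f\in H^4$ with $\Phi_{\widetilde G}(\tilde f,\tilde f)=0$ and the following properties. The field $\widetilde M=R\tilde f$ satisfies $D\widetilde G(\widetilde M(0))_{12}>0$. The derivative of $\Phi_{\widetilde G}$ at $(\tilde f,\tilde f)$ is $(h,h')\mapsto\widetilde A(h'-\widetilde Th)$, where $\widetilde A$ is invertible and $\widetilde T$ is the sum of a compact operator and an operator of norm at most $\frac12$.*

*Proof.* For $f'$ near $f$ in $H^4$, the field $ZRf'$ takes values in a compact subset of the interior of $\mathcal K'$. By Lemma 5 and the composition estimate, $\Phi_{G_t^j}\to\Phi_{G_t}$ in $C^1$ near $(f,f)$, jointly with $t$.

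The surjection in Lemma 3(b) acts between Hilbert spaces, so it has a bounded right inverse. Lemma 4 gives $(f^j,t^j)\to(f,0)$ with $\Phi_{G^j_{t^j}}(f^j,f^j)=0$. The corresponding operators converge in norm to $A$ and $T$, and $DG^j_{t^j}(Rf^j(0))\to DG(M(0))$. Any sufficiently large $j$ proves the lemma. ∎

**Lemma 7.** *There are $\rho>0$ and a sequence $f_n\to\tilde f$ in $H^4$, with $f_0\in C_c^\infty$, such that with $\rho_n=\rho q^{2n}$,*

$$f_{n+1}+N_{\widetilde G}(ZR_{\rho_n}f_n,\ R_{\rho_{n+1}}f_{n+1})=0\qquad(n\ge0). \tag{8}$$

*Proof.* *Step 1: the linearized recursion.* By the analytic Fredholm theorem, the spectrum of $\widetilde T$ outside the closed disc of radius $\frac12$ consists of isolated eigenvalues of finite multiplicity. Choose $\theta\in(\frac12,1)$ so that no spectral value has modulus $\theta$. Then $H^4=X_s\oplus X_u$, where the two invariant subspaces carry the spectrum inside and outside this circle, and $\dim X_u<\infty$. Let $\Pi_s,\Pi_u$ be the associated projections. By density, $X_s$ also has a finite-dimensional complement $X_0\subset C_c^\infty$.

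Let $\mathcal Y$ be the space of sequences in $H^4$ with finite norm $\sup_n\theta^{-n}\|h_n\|$. Let $\mathcal X$ be its closed subspace defined by $h_0\in X_0$. The map

$$\Psi(h)_n=\Phi_{\widetilde G}(\tilde f+h_n,\tilde f+h_{n+1})$$

is $C^1$ from $\mathcal X$ to $\mathcal Y$, since $\Psi(0)=0$ and $D\Phi_{\widetilde G}$ is Lipschitz on bounded sets.

Given $g\in\mathcal Y$, the sequence

$$k_n=\sum_{i<n}\widetilde T^{\,n-1-i}\Pi_sg_i-\sum_{i\ge n}\widetilde T^{\,n-1-i}\Pi_ug_i$$

solves $k_{n+1}-\widetilde Tk_n=g_n$, where negative powers are taken on $X_u$. The choice of $\theta$ gives $\|k\|_{\mathcal Y}\le C\|g\|_{\mathcal Y}$. Add the sequence $\widetilde T^nx$, where $x\in X_s$ is the unique vector with $k_0+x\in X_0$. This gives a solution in $\mathcal X$ that depends linearly and boundedly on $g$. Since $\widetilde A$ is invertible, $D\Psi(0)$ has a bounded right inverse.

*Step 2: the effect of discounting.* The symbol of $R_\varrho-R$ has norm $\varrho/(|\xi|^2+\varrho)$, whose $L^2(\mathbb R^2)$ norm is $\sqrt{\pi\varrho}$. By the Cauchy–Schwarz inequality,

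$$\|(R_\varrho-R)h\|_{W^{4,\infty}}\le C\sqrt\varrho\,\|h\|_{H^4}. \tag{9}$$

For $g,g'$ in a bounded subset of $H^4$, put $\mathbf X=(ZRg,Rg')$ and $\mathbf X_n=(ZR_{\rho_n}g,R_{\rho_{n+1}}g')$. Then

$$N_{\widetilde G}(\mathbf X_n)-N_{\widetilde G}(\mathbf X)=\Big(\int_0^1DN_{\widetilde G}\big(\mathbf X+t(\mathbf X_n-\mathbf X)\big)\,dt\Big)(\mathbf X_n-\mathbf X).$$

The function $N_{\widetilde G}$ is smooth and $DN_{\widetilde G}(0,0)=0$. The operators $R_\varrho$ are uniformly bounded on $H^4$. So the first factor is bounded and Lipschitz in $(g,g')$ with values in $H^4$, uniformly in $n$ and $\rho$. By (9), the second factor is a linear map into $W^{4,\infty}$ of norm $O(\sqrt\rho\,q^n)$. The difference is therefore $O(\sqrt\rho\,q^n)$ in $H^4$, both uniformly and in Lipschitz seminorm.

*Step 3: conclusion.* Choose discount rates $\rho^{(j)}\to0$ and functions $g^{(j)}\in C_c^\infty$ with $g^{(j)}\to\tilde f$ in $H^4$. Let $\Psi_j(h)_n$ be the left side of (8) with

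$$\rho=\rho^{(j)},\qquad f_0=g^{(j)}+h_0,\qquad f_n=\tilde f+h_n\quad(n\ge1).$$

Since $q<\theta$, Step 2 shows that $\Psi_j-\Psi\to0$ uniformly and in Lipschitz seminorm on the unit ball of $\mathcal X$. Lemma 4 gives a zero of $\Psi_j$ for large $j$, which is the required sequence. ∎

**Theorem 1.** *Let $d\ge2$, $\lambda,\rho>0$ and $\varepsilon\in(0,\frac12]$. There is a problem with a ball $U\subset\mathbb R^3$ as action set, zero drift, and smooth state-independent coefficients $a(u),r(u)$ with $|a(u)-I|\le\varepsilon$, whose optimal value is $v^*=0$ and which has the following property. For some $v^0$ that is bounded with all its derivatives, and some $q\in(0,1)$, standard PI satisfies:*

*(i) $\pi^{2n+1}(0,\cdot)\to\pi_+$ and $\pi^{2n}(0,\cdot)\to\pi_-$ uniformly on $U$, where $\pi_+$, $\pi_-$ and $\pi^*(0,\cdot)$ are three distinct densities.*

*(ii) For each $\alpha\in(0,1)$, the $\alpha$-Hölder seminorm of $D^2v^n$ on $B_1$ is at least $cq^{-\alpha n}$ for large $n$.*

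*(iii) $cq^{2n}\le\|v^n-v^*\|_\infty\le Cq^n$ for large $n$.*

*Here $c,C>0$ do not depend on $n$.*

*Proof.* First let $d=2$. Take the problem that realizes $\widetilde G$, with the discount rate of Lemma 7. Since $F(0)=0$, its optimal value is $0$. Define

$$V_n=(\Delta-\rho_n)^{-1}f_n\in H^6,\qquad v^n(x)=q^{2n}V_n(J^nx/q^n).$$

Each $v^n$ lies in $C^{2,\alpha}$, and $v^0$ is a Schwartz function. Substitute $y=J^{n+1}x/q^{n+1}$ in (8) and use the symmetry of $\widetilde G$. The result is (3), so $(v^n)$ is the PI sequence started at $v^0$. Moreover, (9) shows that $D^2V_n=R_{\rho_n}f_n\to\widetilde M$ uniformly.

(i) The Hessians $D^2v^n(0)$ tend to $\widetilde M(0)$ along even $n$ and to $\widetilde M(0)^J$ along odd $n$. The Gibbs densities converge accordingly. The mean of $a$ under the Gibbs density of $X$ is $I+D\widetilde G(X)$. By Lemma 6 and symmetry, its off-diagonal entry is positive for $\pi_+$, negative for $\pi_-$, and zero for $\pi^*$.

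(ii) We have $\widetilde M(0)\ne0$, because $D\widetilde G(0)=0$. As $\widetilde M\in H^4$, there is $y_0$ with $\widetilde M(y_0)\neq\widetilde M(0)$. Then $|D^2v^n(q^nJ^ny_0)-D^2v^n(0)|$ tends to a positive limit, while the two points are at distance $q^n|y_0|$.

(iii) Since $\tilde f\ne0$, there is $g\in C_c^\infty$ with $\int\tilde fg=1$. Then

$$\int V_n(\Delta-\rho_n)g=\int f_ng\to1,$$

so $\|V_n\|_\infty\ge c$ for large $n$. In the other direction, the Cauchy–Schwarz inequality in Fourier variables gives $\|V_n\|_\infty\le C\rho_n^{-1/2}\|f_n\|_{L^2}\le Cq^{-n}$. Multiplying both bounds by $q^{2n}$ proves (iii).

It remains to reach the prescribed parameters. To change the temperature from $\lambda$ to $\lambda'$, multiply $r$ and all $v^n$ by $\lambda'/\lambda$. To change the discount rate from $\rho$ to $\rho'$, replace $v^n(x)$ by $(\rho/\rho')\,v^n(\sqrt{\rho'/\rho}\,x)$. For $d>2$, replace $a$ by $\operatorname{diag}(a,I_{d-2})$ and let $v^n$ be constant in the additional variables. Each operation maps PI sequences to PI sequences and preserves (i)–(iii). ∎

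**Remark 3.** The failure also occurs from the initialization $0$. Replace the reward by the smooth function $r(u)+a(u):D^2v^0(x)-\rho v^0(x)$. The iterates become $v^n-v^0$, and all policies and errors are unchanged.

**Remark 4.** Although $\varepsilon$ is arbitrary, Theorem 1 does not contradict [4]. The smallness threshold there depends on the reward, the temperature and the initialization, and our reward and initialization depend on $\varepsilon$. The theorem shows that no threshold on $|a-I|$ alone suffices. It is also consistent with convergence in weaker norms: in the example the values converge uniformly, and $\|D^2v^n\|_{L^2}=O(q^n)$ when $d=2$. We do not claim that the failure is generic.

## VI. Convergence Analysis of Relaxed Policy Iteration

We return to the general setting (1). We need the Evans–Krylov estimate for Hölder coefficients, due to Safonov [17]. The following statement results from applying the interior estimate on unit balls.

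**Theorem 2 (Evans–Krylov–Safonov).** *Let $F(x,p,X)$ be convex and uniformly elliptic in $X$ and uniformly Lipschitz in $p$. Suppose that $F(\cdot,0,0)$ is bounded and*

$$|F(x,p,X)-F(x',p,X)|\le C_1(1+|p|+|X|)\,|x-x'|^\alpha .$$

*There is $\bar\alpha\in(0,1)$, depending only on $d$ and the ellipticity constants, such that if $\alpha<\bar\alpha$, every $v\in C^{2,\alpha}$ satisfies*

$$\|v\|_{2,\alpha}\le C\big(1+\|v\|_\infty+\|F(\cdot,Dv,D^2v)\|_\alpha\big),$$

*with $C$ independent of $v$.*

Our $F$ satisfies these hypotheses. It is convex in $X$, and $F_X$ and $F_p$ are averages of $a$ and $b$. Its variation in $x$ is at most the largest variation of $r+b\cdot p+a:X$ over $u$. Throughout this section, $\alpha<\bar\alpha$.

**Lemma 8.** *For each $e_0>0$ there is $C_*$ with the following property. If $v\in C^{2,\alpha}$ and $e=\|\mathcal R(v)\|_\alpha\le e_0$, then $h=\mathcal Pv-v$ satisfies*

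$$\|h\|_{2,\alpha}\le C_*e,\qquad \|\mathcal R(v+wh)\|_\alpha\le(1-w)e+C_*w^2e^2\quad(0\le w\le1).$$

*Proof.* The difference $F(\cdot,Dv,D^2v)-F(\cdot,0,0)$ is a linear elliptic operator with bounded coefficients applied to $v$. The maximum principle therefore gives

$$\rho\|v\|_\infty\le e_0+\|F(\cdot,0,0)\|_\infty .$$

Apply Theorem 2 with $F(\cdot,Dv,D^2v)=\mathcal R(v)+\rho v$, and absorb $\rho\|v\|_\alpha$ by interpolation. This bounds $\|v\|_{2,\alpha}$ in terms of $e_0$ and the problem.

When $v'$ ranges over a bounded subset of $C^{2,\alpha}$, the densities $\Gamma[v'](\cdot,u)$ are bounded in $C^\alpha$ uniformly in $u$. Hence the coefficients of (2) are bounded in $C^\alpha$, and Schauder theory gives $\|h\|_{2,\alpha}\le Ce$.

By (2), the derivative of $w\mapsto\mathcal R(v+wh)$ at $0$ is $-\mathcal R(v)$. Taylor's formula yields

$$\mathcal R(v+wh)=(1-w)\mathcal R(v)+\frac{w^2}\lambda\int_0^1(1-t)\operatorname{Var}_{u\sim\Gamma[v+twh]}(L^uh)\,dt .$$

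The functions $v+twh$ stay in a bounded subset of $C^{2,\alpha}$, and $C^\alpha$ is an algebra. So the variance has $C^\alpha$ norm at most $C\|h\|_{2,\alpha}^2$, which proves the second inequality. ∎

**Theorem 3.** *Assume (1) with $\alpha<\bar\alpha$, and let $d\ge1$, $\lambda,\rho>0$ and $v^0\in C^{2,\alpha}$ be arbitrary. Algorithm 1 is well defined. There are $n_0$ and $C$ such that, for all $n\ge n_0$, we have $w_n=1$ and*

$$\|v^n-v^*\|_{2,\alpha}+\sup_{x,u}\left|\log\frac{\pi^{n+1}(x,u)}{\pi^*(x,u)}\right|\le C\,2^{-2^{\,n-n_0}} .$$

*Proof.* Let $e_n=\|\mathcal R(v^n)\|_\alpha$. If some $e_n$ is zero, the iteration is stationary at $v^*$ from then on. Otherwise, take $C_*$ from Lemma 8 for the bound $e_0$. As long as $e_n\le e_0$, that lemma shows that Step 2 accepts every $w\le\min\{1,1/(2C_*e_n)\}$. By induction, the algorithm is well defined and $e_n$ is nonincreasing.

If $e_n>1/(2C_*)$, then $w_n\ge1/(4C_*e_n)$, so

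$$e_{n+1}\le e_n-\frac1{8C_*}.$$

Hence $e_{n_0}\le1/(2C_*)$ for some $n_0\le8C_*e_0$. For $n\ge n_0$ the full step is accepted, and $C_*e_{n+1}\le(C_*e_n)^2$. Therefore

$$\|v^{n+1}-v^n\|_{2,\alpha}\le C_*e_n\le2^{-2^{\,n-n_0}} .$$

Summing these bounds shows that $v^n$ converges in $C^{2,\alpha}$ at the stated rate. The limit has zero residual, so it is $v^*$. Finally, the definition of the Gibbs density gives

$$|\log\Gamma[v^n]-\log\Gamma[v^*]|\le\frac2\lambda\sup_u\|L^u(v^n-v^*)\|_\infty\le C\|v^n-v^*\|_{2,\alpha}.\qquad∎$$

## VII. Conclusion

The $C^2$ convergence of entropy-regularized policy iteration does not extend to controlled diffusions in dimension two or higher. Even with smooth data, the iteration can form a self-similar singularity at which the policy cycles and superlinear convergence is lost. Finitely many relaxed steps exclude such singularities and give doubly exponential convergence under uniform ellipticity and Hölder continuity alone. It remains open whether standard policy iteration can fail on an open set of initializations, and whether the relaxation parameter can be chosen from sampled trajectories.
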